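# A Square-Root Lower Bound on the VC-Dimension of Dense, Repeat-Free Sequential Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sampling algorithms for sequential pattern mining take their sample size from an upper bound on the VC-dimension of the dataset, such as the s-bound of Santoro, Tonon, and Vandin. Matching lower bounds are known for specially built datasets, but they do not say how much a better bound could gain on a given dataset. We prove a lower bound for every dataset in an easily recognized class. Suppose that a dataset has $h$ items and s-bound $s$, that every block of $k$ consecutive itemsets contains all the items, and that no such block occurs twice. Then its VC-dimension is at least $\sqrt s/(hk)^{C}$, where $C$ is a large absolute constant. With two items, the absence of repeated blocks suffices. We also prove a version that tolerates repeated blocks, and we show that the exponent $1/2$ cannot be raised above $2/3$.

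**Keywords:** sequential patterns; VC-dimension; lower bounds; sampling; martingales

## 1. Introduction

Sequential pattern mining looks for the sequences that are contained in many transactions of a dataset. When the dataset is too large to mine, or is itself a sample from an unknown process, the frequencies of all the patterns must be estimated at once. The number of transactions that suffices for this is controlled by the VC-dimension of the patterns on the dataset.

Since this dimension is expensive to compute, Santoro, Tonon, and Vandin [1] replace it with the *s-bound*, which depends only on the sizes of the distinct transactions. For accuracy $\varepsilon$ and confidence $1-\delta$, their algorithm samples $(2/\varepsilon^2)(s+\ln(1/\delta))$ transactions, where $s$ is the s-bound. One may hope that a bound which also examines the contents of the transactions would be much smaller, perhaps logarithmic in $s$, except on a few contrived inputs.

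Worst-case constructions cannot rule this out. Doing so requires finding a large shattered set among transactions that we did not choose. We show that such a set always exists when the items are few and recur often, and the transactions do not repeat short stretches of themselves or of each other.

### 1.1. Our Contributions

Let $h$ be the number of items, and call $k$ consecutive itemsets of a transaction a *block*. A dataset is *$k$-dense* if every block contains every item, and *$k$-repeat-free* if no block occurs twice among its distinct transactions.

- We prove that every $k$-dense, $k$-repeat-free dataset $\mathcal D$ with s-bound $s$ satisfies
$$\frac{\sqrt s}{(hk)^{C}}\le VC(\mathcal D)\le s$$
for an absolute constant $C$ (Theorem 2). No assumption is made on the lengths of the transactions or on how they were generated. When $hk=s^{o(1)}$, the s-bound can therefore be improved at most quadratically, up to a factor $s^{o(1)}$. With two items, density need not be assumed.
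- We prove a version that allows most blocks to be repeated (Theorem 1). If a $k$-dense dataset has at least $\ell$ transactions, each of length at most $\ell$ and each with at least $\ell/k$ blocks that occur nowhere else, then its VC-dimension is at least $\sqrt\ell/(hk)^C$.
- We show that some dense, repeat-free datasets with $h=2$ and $k=O(\log s)$ have VC-dimension $O(s^{2/3})$, and that without an assumption on repeats the dimension can be $O(\log s)$ (Theorem 3).

Our constant $C$ is large, so the lower bounds are of asymptotic interest only.

### 1.2. Related Work

Riondato and Upfal [2] bounded the VC-dimension of itemsets in terms of transaction lengths and built datasets that attain their bound. Servan-Schreiber et al. [3] introduced a similar index for sequences, which Reference [1] relaxes to the s-bound. Pellegrina et al. [4] avoid the VC-dimension by estimating Rademacher averages directly.

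The closest lower bound is due to DiCicco and Reichman [5]. They show that subsequence containment on the set of all binary strings of length $\ell$ has VC-dimension between $\ell/3$ and $\ell+1$. They shatter a hand-built set of strings by inserting symbols into a fixed pattern, and our Lemma 1 uses the same mechanism. We know of no earlier polynomial lower bound that applies to every dataset satisfying a local condition such as ours. No such bound is possible for contiguous patterns, whose VC-dimension is $O(\log\ell)$ [6].

Our proofs borrow several ideas from probability. Bukh and Cox [7] studied the matching of a random word against a fixed periodic word through a particle system. The use of forward and backward coalescing paths goes back to Arratia [8]. We use the standard device of changing coordinates to turn a Markov chain into a martingale. Lemmas 4 and 5 are discrete local-time arguments, and the second is related to Krylov's occupation estimate [9].

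## 2. Preliminaries

We recall the setting of Reference [1] and then define the datasets we study.

### 2.1. Sequential Patterns and VC-Dimension

Let $\mathcal I$ be a set of $h\ge2$ items. Patterns and transactions are non-empty finite sequences of non-empty subsets of $\mathcal I$, called *itemsets*. The *length* of a sequence is its number of itemsets, and its *item-length* is the sum of their sizes. We write $\langle P_1,\dots,P_r\rangle\sqsubseteq\langle X_1,\dots,X_\ell\rangle$ if $P_j\subseteq X_{i_j}$ for all $j$, for some $i_1<\dots<i_r$. We identify a word over $\mathcal I$ with a sequence of singleton itemsets.

A *dataset* $\mathcal D$ is a non-empty finite bag of transactions. A set $\mathcal A$ of transactions is *shattered* if each subset of $\mathcal A$ equals $\{x\in\mathcal A:p\sqsubseteq x\}$ for some pattern $p$. The VC-dimension $VC(\mathcal D)$ is the largest size of a shattered set of transactions of $\mathcal D$. The *s-bound* is the largest $s$ for which $\mathcal D$ has $s$ different transactions of item-length at least $s$. We always have $1\le VC(\mathcal D)\le s$ [1, Section 3]. Neither quantity depends on multiplicities, so we keep one copy of each transaction.

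**Definition 1.** *Fix an integer $k\ge2$. A* block *consists of $k$ consecutive itemsets of a transaction. It is* unique *if the same sequence of itemsets occurs as a block at no other position of any transaction. A dataset is* $k$-dense *if every item appears in every block, and* $k$-repeat-free *if every block is unique.*

### 2.2. Standard Tools

The Azuma–Hoeffding inequality [10] states that a martingale with increments bounded by $Q$ rises by at least $\lambda$ in $N$ steps with probability at most $\exp(-\lambda^2/(2NQ^2))$. The same bound holds for falling by $\lambda$.

The Sauer–Shelah lemma [10] states that a set family of VC-dimension $d$ on $m$ points has at most $\sum_{i\le d}\binom mi$ members. For $d\le m/2$, this sum is at most $2^{m\eta(d/m)}$, where $\eta$ is the binary entropy function.

## 3. Matching a Random Pattern

In this section, we match one random pattern against fixed transactions and study the places where inserting one item destroys the match. We show that these places are rarely shared by two transactions, and that sparse insertions rarely interfere with each other.

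### 3.1. Shattering by Insertions

Fix an item and call it $0$. Given words $v_1,\dots,v_T$ with $T\ge2$, and a set $A$ of *sites* in $\{1,\dots,T-1\}$, define
$$p_A=v_1\sigma_1v_2\sigma_2\cdots\sigma_{T-1}v_T,\qquad \sigma_t=\begin{cases}00&t\in A,\\0&t\notin A.\end{cases}$$

**Lemma 1.** *Let $J\subseteq M$ be sets of sites. Suppose that for every $t\in J$ there is a transaction $x_t$ with $p_{\{t\}}\not\sqsubseteq x_t$ and $p_{M\setminus\{t\}}\sqsubseteq x_t$. Then the $x_t$ are distinct and form a shattered set.*

**Proof.** If $A\subseteq A'$, then $p_A\sqsubseteq p_{A'}$. Hence, for every $A\subseteq M$ and $t\in J$, we have $p_A\sqsubseteq x_t$ if and only if $t\notin A$. □

**Example 1.** *Let $v_1=v_2=v_3=1$ and $M=\{1,2\}$. The transactions $x_1=101001$ and $x_2=100101$ are shattered by the patterns $10101$, $100101$, $101001$, and $1001001$.*

### 3.2. Anchors and Clocks

Set $L=4k^2$ and $W=4kL+1$. Let $\Omega$ be the set consisting of the following words:

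- the words $0^{\alpha}c^{i}e^{j}0^{\beta}$, with $c,e\in\mathcal I$ and $0\le\alpha,\beta,i,j\le L$;
- the words $0^{j-1}$, with $1\le j\le W$. We call $0^{j-1}$ the *shift by $j$*.

The set $\Omega$ contains the empty word and is closed under reversal. Its size $Q=|\Omega|$ is at least $\max(hL,\,L(L+1)^2)$ and at most $h^2(L+1)^4+W$. Thus
$$\max(4624,\ 4hk^2,\ 4kW)\le Q\le (hk)^{10}.\tag{1}$$
For the rest of Section 3, fix a $k$-dense family of sequences of length at most $\ell$, where $Q^2\le\ell\le2^Q$. Uniqueness of blocks refers to this family.

Let $x$ be a sequence of the family. Its *anchors* are the itemsets containing $0$, numbered $1,\dots,z$ from the left. The number $0$ stands for the position before $x$. Write $x(a,b)$ for the part of $x$ strictly between anchors $a$ and $b$.

A *state* is a non-negative integer. For a word $v$ and a state $a\le z$, let $\varphi_v(a)$ be the first anchor $b>a$ with $v\sqsubseteq x(a,b)$, or $z+1$ if there is none. For $a>z$, let $\varphi_v(a)=a+1$. Thus $\varphi_v$ describes the greedy matching of $v0$, and states above $z$ mean that the match has failed. Each $\varphi_v$ is non-decreasing.

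For $a\le z$, the shift by $j$ sends $a$ to $\min(a+j,z+1)$. By density, matching one item consumes at most $k$ itemsets. Therefore
$$1\le\varphi_v(a)-a\le W\qquad\text{for all }v\in\Omega.\tag{2}$$

Applying independent uniform words of $\Omega$ defines a Markov chain on the states. For $a\le z$, let the *clock* $H_x(a)$ be the expected number of steps that this chain takes to reach $z+1$ from $a$. For $a>z$, set $H_x(a)=z+1-a$. We omit the subscript when it is clear.

**Lemma 2** (Proof in Appendix A)**.** *For every state $a$:*

1. *the drops $H(a)-H(\varphi_v(a))$, for $v\in\Omega$, lie in $[0,Q]$ and have average $1$;*
2. *$1/Q\le H(a)-H(a+1)\le Q$;*
3. *the chain started at $a$ visits any given anchor $b>a$ with probability at least $1/Q$.*

By part 1, the clock plus the number of steps taken is a martingale with increments bounded by $Q$. The same holds for the difference of two clocks driven by the same words. The next lemma shows that a unique block forces this difference to move.

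**Definition 2.** *An anchor is* good *if, on each side of it, there are at least $W$ anchors and the nearest $L$ itemsets include a unique block.*

**Lemma 3** (Proof in Appendix A)**.** *Let $a$ be a good anchor of $x$, and let $a'$ be any state of a sequence $x'$ of the family, with $(x',a')\ne(x,a)$. For every real $y$, some $v\in\Omega$ satisfies*
$$\big|H_x(\varphi_v(a))-H_{x'}(\varphi_v(a'))-y\big|\ge\frac1{2Q}.$$

### 3.3. Critical Sites

Draw $v_1,\dots,v_T$ independently and uniformly from $\Omega$. Independently, *mark* each site with probability $\rho$. Let $M$ be the set of marked sites, let $\xi_t$ indicate whether $t\in M$, and put $\xi_0=0$. Define
$$F_0=F_0^+=0,\qquad F_t=\varphi_{v_t}(F_{t-1}),\qquad F_t^+=\varphi_{v_t}(F^+_{t-1}+\xi_{t-1}).$$
When they are at most $z$, the states $F_t$ and $F_t^+$ are the anchors that receive the first $0$ of $\sigma_t$ in the greedy matchings of $p_\emptyset$ and $p_M$. Monotonicity gives $F_t\le F_t^+$.

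Define $B_u$ and $B_u^+$ in the same way after reversing both the pattern and $x$, converting back to the original numbering by $a\mapsto z+1-a$. Site $t$ corresponds to $u=T-t$. Reversal preserves density, good anchors, and the uniform distribution on $\Omega$. Hence every statement about the forward chains also holds for the backward chains.

At site $t$, the forward variables, the backward variables, and $\xi_t$ are independent. The law of the forward variables depends only on $t$, and that of the backward variables only on $u$. We may thus regard both chains as running forever. In sums over $t,u\ge1$, each term refers to the experiment with $T=t+u$.

**Definition 3.** *The sequence $x$ is* critical *at site $t$ if $F_t=F_t^+=B_u=B_u^+$ and this common value is a good anchor. We denote this event by $E_x(t,u)$.*

A pattern with $\sigma_t=0$ is contained in $x$ exactly when its forward state at $t$ is at most its backward state. With $\sigma_t=00$, the inequality must be strict. Consequently,
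$$E_x(t,u)\ \Longrightarrow\ p_{\{t\}}\not\sqsubseteq x\ \text{ and }\ p_{M\setminus\{t\}}\sqsubseteq x.\tag{3}$$

We first show that, when $\rho$ is well below $\ell^{-1/2}$, the marks usually leave no trace at a good anchor.

**Lemma 4.** $\displaystyle\sum_{t\ge1}\Pr\big(F_t\text{ is a good anchor and }F_t^+\ne F_t\big)\le17\rho Q^4\ell^{3/2}.$

**Proof.** Since $F_t\ge t$, only $t\le\ell$ matters. Put
$$X_t=H(F_t)-H(F_t^+),\qquad X_t'=H(F_t)-H(F_t^++\xi_t).$$
Both are non-negative. By Lemma 2,
$$\xi_t/Q\le X_t'-X_t\le Q\xi_t,\quad\text{and }X_{t+1}-X'_t\text{ is a martingale difference bounded by }Q.\tag{4}$$
Hence $\mathbb E X'_t=\mathbb EX_{t+1}\le\rho Q\ell$ for $t\le\ell$. By Markov's inequality, the steps with $X_t'>\sqrt\ell$ contribute at most $\rho Q\ell^{3/2}$ to the sum.

Let $f(y)=y^2$ on $[0,2\sqrt\ell]$, continued along its tangent for larger $y$. The function $f$ is convex and increasing, and $f(y)\le4\sqrt\ell\,y$. Given the past and $\xi_t$, the expectation of $f(X_{t+1})$ is at least $f(X_t')\ge f(X_t)$.

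Suppose that $F_t$ is good, $F_t^+\ne F_t$, and $X_t'\le\sqrt\ell$. Then $X_{t+1}\le2\sqrt\ell$, so this expectation exceeds $f(X_t')$ by the conditional variance of $X_{t+1}$. Lemma 3, applied to the distinct states $F_t$ and $F_t^++\xi_t$, shows that the variance is at least $1/(4Q^3)$. The expected number of these steps is therefore at most $4Q^3\,\mathbb Ef(X_{\ell+1})\le16\rho Q^4\ell^{3/2}$. □

The next lemma is the source of the square root in our bounds.

**Lemma 5.** *For two different members $x,x'$ of the family,*
$$\sum_{t,u\ge1}\Pr\big(E_x(t,u)\cap E_{x'}(t,u)\big)\le4Q^3\sqrt\ell.$$

**Proof.** Drive the unmarked forward chains $F$ of $x$ and $F'$ of $x'$ by the same words. Let $G(a,a')$ be the probability that $(F_t,F'_t)=(a,a')$ for some $t$. This happens for at most one $t$. Define $\tilde G$ in the same way for the backward chains. By independence, the sum in the statement is at most
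$$\sum_{a\text{ good}}\ \sum_{a'}G(a,a')\,\tilde G(a,a').$$
By the Cauchy–Schwarz inequality and symmetry, it suffices to prove that $\sum G(a,a')^2\le4Q^3\sqrt\ell$ over the same range.

Take two independent copies of the pair chain $(F,F')$. The sum of squares is the expected number of pairs $(a,a')$, with $a$ good, that both copies visit. Run the copies one move at a time, always advancing the copy whose state in $x$ is smaller, and the first copy in case of a tie. Let $Z$ be the value of $H_x(F)-H_{x'}(F')$ in the first copy minus its value in the second. Then $Z$ is a martingale that starts at $0$ and has increments bounded by $Q$.

Suppose that both copies visit $(a,a')$, and consider the first move in which one of them leaves $a$. The other copy is at a state at least $a$ and has not yet left $a$. So both copies are at $(a,a')$, and $Z=0$. At most $2\ell$ moves have been made before this one.

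Now $|Z|$ is a submartingale. By Lemma 3, a move made from a good anchor while $Z=0$ raises it by at least $1/(2Q^2)$ in expectation. Hence
$$\sum G(a,a')^2\le2Q^2\,\mathbb E|Z_{2\ell+1}|\le2Q^3\sqrt{2\ell+1}\le4Q^3\sqrt\ell.\qquad\square$$

Finally, a sequence is unlikely to be critical unless $T$ is close to its initial clock.

**Lemma 6** (Proof in Appendix A)**.** *The sum of $\Pr(E_x(t,u))$ over the pairs with $|t+u-H_x(0)|>2Q^2\sqrt\ell$ is at most $\ell^{-2}$.*

## 4. Lower Bounds on the VC-Dimension

In this section, we first obtain a shattered set from a single random pattern. This gives the square-root bound when the transactions are numerous compared to their length. For repeat-free datasets, we then remove that condition by building the pattern in rounds.

### 4.1. Datasets with Many Unique Blocks

**Theorem 1.** *Let $\mathcal D$ be a $k$-dense dataset of $n$ transactions, each of length at most $\ell$ and each with at least $\ell/k$ unique blocks. Then*
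$$VC(\mathcal D)\ge\frac{\min(n,\ell)}{(hk)^{200}\sqrt\ell}.$$

**Proof.** Put $n'=\min(n,\ell)$. By (1), it suffices to prove the bound $n'/(Q^{20}\sqrt\ell)$. We may assume that this exceeds $1$, so $\ell>Q^{40}$. There are at most $2^{hk}$ different blocks, so $\ell\le k2^{hk}\le2^Q$. Set $\rho=Q^{-7}\ell^{-1/2}$.

*Good anchors.* Let $b_1<b_2<\cdots$ be the starting positions of the unique blocks of a transaction $x$. The differences $b_{i+2k}-b_i$ sum to at most $2k\ell$. Hence at least $\ell/(2k)-2k$ of them are at most $L=4k^2$.

For each such $i$, density gives an anchor at a position in $[b_i+k,\,b_i+2k-1]$. This anchor has a unique block within $L$ itemsets on each side, and it arises from at most $k$ values of $i$. So $x$ has at least $\ell/(2k^2)-2-2W\ge\ell/Q$ good anchors.

*One transaction.* Let $g(a)=\sum_t\Pr(F_t=F_t^+=a)$, and let $\tilde g(a)$ be its backward analogue. By Lemma 2(3) and Lemma 4, the number of good anchors with $g(a)<1/(2Q)$ is at most $34\rho Q^5\ell^{3/2}\le\ell/(4Q)$. The same holds for $\tilde g$. Therefore
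$$\sum_{t,u}\Pr(E_x(t,u))=\sum_{a\text{ good}}g(a)\tilde g(a)\ge\frac{\ell}{8Q^3}.\tag{5}$$

*Many transactions.* The values $H_x(0)$ lie in $[1,\ell+1]$. By the pigeonhole principle, we can choose $m=\lfloor n'/(Q^7\sqrt\ell)\rfloor$ transactions whose values lie in one interval of length $\sqrt\ell$. Let $\mathcal T$ be the set of integers $T\ge2$ within distance $2Q^2\sqrt\ell$ of this interval, so that $|\mathcal T|\le5Q^2\sqrt\ell$.

Take unions over the chosen transactions. Bonferroni's inequality, (5), and Lemmas 5 and 6 give
$$\sum_{T\in\mathcal T}\sum_{t<T}\Pr\Big(\bigcup_xE_x(t,T-t)\Big)\ge m\Big(\frac{\ell}{8Q^3}-1\Big)-2m^2Q^3\sqrt\ell\ge\frac{m\ell}{16Q^3}.$$
Fix $T$ for which the inner sum is at least $m\sqrt\ell/(80Q^5)$. Criticality at $t$ is independent of $\xi_t$. Thus the expected number of marked sites at which some transaction is critical is at least
$$\frac{\rho\,m\sqrt\ell}{80Q^5}=\frac{m}{80Q^{12}}\ge\frac{n'}{Q^{20}\sqrt\ell}.$$
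By (3) and Lemma 1, choosing one critical transaction for each of these sites gives a shattered set. □

### 4.2. Repeat-Free Datasets

When the transactions are long, their initial clocks may be too far apart for the preceding argument. We compensate by making selected clocks run down faster than the others. The next lemma describes one round of this process.

**Lemma 7.** *Let $N$ be an integer with $Q^{56}\le N\le2^Q/Q$, and put $\mu=\sqrt N/(3Q^{13})$. Let $x_1,\dots,x_m$, with $m\le\sqrt N/Q^{28}$, be different transactions of a $k$-dense, $k$-repeat-free dataset. Let $H_i$ be the clock of $x_i$, and let $a_i$ be a state of $x_i$ followed by at least $4WN$ anchors.*

*For every $S\subseteq\{1,\dots,m\}$, there are a random word $p$ and a random integer $T\in[2,N+1]$ such that $\varphi_p(a_i)\le a_i+4WN$ for all $i$, and the* losses
$$Y_i=H_i(a_i)-H_i(\varphi_p(a_i))-T$$
*satisfy $\mathbb EY_i\ge\mu$ for $i\in S$, $\mathbb EY_i\le\mu/8$ for $i\notin S$, and $\mathbb EY_i^2\le16Q^2N$ for all $i$.*

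**Proof.** Draw $T$ uniformly from $\{2,\dots,N+1\}$. Draw words and marks as in Section 3.3, with $\rho=Q^{-12}N^{-1/2}$, so that $\mu=\rho N/(3Q)$. We will take $p=p_A$ for a suitable $A\subseteq M$. By (2), every such word advances a state by at most $(W+1)T\le4WN$.

*Step 1: Delays.* For $A\subseteq M$, define the *delay*
$$\Delta_i(A)=H_i(\varphi_{p_\emptyset}(a_i))-H_i(\varphi_{p_A}(a_i)).$$
We have $0\le\Delta_i(A)\le\Delta_i(M)$. Apply (4) to the chains started at $a_i$, for which $X_T=\Delta_i(M)$. Since $\mathbb E|M|\ge\rho N/2$ and $\mathbb E|M|^2\le N$, we obtain
$$\mathbb E\Delta_i(M)\ge\frac{\rho N}{2Q},\qquad\mathbb E\Delta_i(M)^2\le6Q^2N.\tag{6}$$
The loss for $p_\emptyset$ has mean $0$ and second moment at most $2Q^2N$. Hence, however $A$ is chosen, $\mathbb EY_i=\mathbb E\Delta_i(A)$ and $\mathbb EY_i^2\le16Q^2N$.

*Step 2: Delays are almost additive.* The *windows* of $x_i$ are the sequences $x_i(a_i,b)$ with $a_i<b\le a_i+4WN$. Give each window the weight $H_i(b)-H_i(b+1)\le Q$. Then $\Delta_i(A)$ is the total weight of the windows that contain $p_\emptyset$ but not $p_A$.

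Put $\ell_0=QN$. Each transaction has at most $\ell_0$ windows, and each has length at most $\ell_0$. We apply Section 3, with $\ell_0$ in place of $\ell$, to a single window or to two windows from different transactions. All their blocks are unique, so each window has at most $2W$ anchors that are not good.

Let $K_i(t)$ be the total weight of the windows of $x_i$ that are critical at $t$. Let $R_i$ be the total weight of those that contain $p_\emptyset$, do not contain $p_M$, and are critical at no marked site. By (3), a window that is critical at $t\in M$ is critical at no other marked site, and it contributes to $\Delta_i(A)$ exactly when $t\in A$. Thus, for all $A\subseteq M$,
$$\sum_{t\in A}K_i(t)\le\Delta_i(A)\le\sum_{t\in A}K_i(t)+R_i.\tag{7}$$

Consider a window counted in $R_i$. Insert the marks from left to right, and let $t$ be the mark that first destroys containment. Then $F_t^+=B_u$, and both $F_t$ and $B_u$ are anchors of the window. Since the window is not critical at $t$, one of the following holds:

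- $F_t$ is not good, or it is good and $F_t^+\ne F_t$;
- $B_u$ is not good, or it is good and $B_u^+\ne B_u$.

The forward and backward chains are independent, and each visits a given anchor at most once. So, by Lemma 4, the probabilities that $F_t^+=B_u$ and one of these cases holds sum over $t,u$ to at most $4W+34\rho Q^4\ell_0^{3/2}$. Site $t$ is marked independently with probability $\rho$, and each value of $T$ has probability $1/N$. Summing over the windows gives
$$\mathbb ER_i\le\frac{\rho\,Q\ell_0}{N}\big(4W+34\rho Q^4\ell_0^{3/2}\big)\le\frac{\rho N}{Q^3}.\tag{8}$$

*Step 3: Different transactions rarely use the same site.* The initial clock $H_y(0)$ of a window $y$ equals $1$ plus the expected number of its anchors that the chain visits. By Lemma 2(3), the initial clocks of successive windows of one transaction increase by at least $1/Q$.

Let $i\ne j$, and fix a window of $x_i$. At most $9Q^3\sqrt{\ell_0}$ windows of $x_j$ have an initial clock within $4Q^2\sqrt{\ell_0}$ of its own. We use Lemma 5 for these pairs of windows. For any other pair, every value of $t+u$ is more than $2Q^2\sqrt{\ell_0}$ away from one of the two clocks, so Lemma 6 applies. This yields
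$$\mathbb E\sum_{t\in M}K_i(t)K_j(t)\le\frac{\rho Q^2}{N}\big(36Q^6\ell_0^2+2\big)\le\rho Q^{11}N.\tag{9}$$

*Step 4: Choosing the marks.* Put $\theta=\rho N/Q^2$, and let
$$A=\{t\in M:K_i(t)\ge\theta\text{ for some }i\in S\}.$$
If $t,t'$ are different marked sites and $K_i(t)>0$, then (3) gives $\varphi_{p_{\{t'\}}}(a_i)<\varphi_{p_{\{t\}}}(a_i)$. This cannot hold in both directions, so $K_i(t)>0$ for at most one marked site.

For $i\in S$, inequality (7) now gives $\Delta_i(A)\ge\Delta_i(M)-R_i-\theta$. By (6) and (8),
$$\mathbb E\Delta_i(A)\ge\rho N\Big(\frac1{2Q}-\frac1{Q^3}-\frac1{Q^2}\Big)\ge\mu.$$
For $j\notin S$, inequalities (7)–(9) give
$$\mathbb E\Delta_j(A)\le\mathbb ER_j+\frac1\theta\sum_{i\in S}\mathbb E\sum_{t\in M}K_i(t)K_j(t)\le\frac{\rho N}{Q^3}+mQ^{13}\le\frac{2\rho N}{Q^3}\le\frac\mu8.\qquad\square$$

We can now prove the main result.

**Theorem 2.** *Every $k$-dense, $k$-repeat-free dataset $\mathcal D$ over $h$ items, with s-bound $s$, satisfies*
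$$VC(\mathcal D)\ge\frac{\sqrt s}{(hk)^{460}}.$$

**Proof.** By (1), it suffices to prove the bound $\sqrt s/Q^{46}$, so we may assume that $s>Q^{92}$.

*Selecting the transactions.* There are $s$ transactions of length at least $s/h$. As no block repeats, all lengths are below $2^{hk}+k\le2^Q$. Grouping the lengths by powers of two gives at least $s/Q$ transactions with lengths in $[\ell,2\ell)$, for some integer $\ell\ge s/Q$. Set
$$N=\Big\lfloor\frac s{Q^{34}}\Big\rfloor,\qquad m=\Big\lfloor\frac{\sqrt N}{Q^{28}}\Big\rfloor,\qquad r=\Big\lfloor\frac\ell{QN}\Big\rfloor,\qquad\Gamma=r\mu,$$
with $\mu$ as in Lemma 7. Then
$$N\le\frac{\ell}{Q^{33}},\qquad 8<\frac{\ell}{Q^{15}\sqrt N}\le\Gamma\le\frac\ell Q.$$

The initial clocks of these transactions lie in $(0,2\ell]$, which is covered by at most $Q^{16}\sqrt N$ intervals of length $\Gamma/8$. Since $s/Q\ge N$, we can select $x_1,\dots,x_m$ with initial clocks in $[H_*,H_*+\Gamma/8]$, where $H_*$ is the smallest of them. Each has at least $\lfloor\ell/k\rfloor$ anchors, so (1) and (2) give $H_*\ge\ell/(kW)\ge4\ell/Q$.

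*Building a pattern.* Fix $S\subseteq\{1,\dots,m\}$, and put $T_*=\lceil H_*-\Gamma/2\rceil$. Start from the empty word, with all states equal to $0$. In each of $r$ rounds, apply Lemma 7 to the current states, append $p0$, and count $T$ steps. There are enough anchors because $4WNr\le\ell/k$. The rounds use at most $r(N+1)\le2\ell/Q\le T_*$ steps.

Next, append words $v0$ with independent uniform $v\in\Omega$, counting one step each, until $T_*$ steps have been used. The loss of such a step is its clock drop minus $1$. It has mean $0$ and absolute value at most $Q$.

The final clock of $x_i$ is $H_i(0)-T_*$ minus the sum of all its losses. The pattern is contained in $x_i$ exactly when this final clock is positive. Moreover,
$$\Gamma/2-1\le H_i(0)-T_*\le5\Gamma/8.$$

The conditional expectations of the losses, given the past, sum to at least $\Gamma$ if $i\in S$, and to at most $\Gamma/8$ otherwise. The actual sum differs from this by a martingale of variance at most $16Q^2Nr+Q^2T_*\le4Q^2\ell$. By Chebyshev's inequality, the difference reaches $\Gamma/4$ in absolute value with probability at most
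$$\frac{64Q^2\ell}{\Gamma^2}\le\frac{64Q^{32}N}{\ell}\le\frac{64}Q<\frac1{50}.$$
Outside this event, the pattern is contained in $x_i$ if and only if $i\notin S$.

*Counting.* For every $S$, some pattern thus has a support set in $\{x_1,\dots,x_m\}$ that differs from $\{x_i:i\notin S\}$ in at most $m/50$ places. Since $\eta(1/50)<0.15$, there are at least $2^{0.85m}$ different support sets. Since $\eta(1/4)<0.82$, the Sauer–Shelah lemma gives
$$VC(\mathcal D)>m/4\ge\sqrt s/Q^{46}.\qquad\square$$

**Corollary 1.** *Every $k$-repeat-free dataset over two items, with s-bound $s$, has VC-dimension at least $\sqrt s/(2k+2)^{460}$.*

**Proof.** If $k+1$ consecutive itemsets miss one item, then they are all equal, and a block of length $k$ is repeated. So the dataset is $(k+1)$-dense. It is also $(k+1)$-repeat-free, and Theorem 2 applies. □

### 4.3. Consequences for Sampling

Theorem 3 of Reference [1] uses the sample size $(2/\varepsilon^2)(s+\ln(1/\delta))$. On every dataset covered by Theorem 2, replacing $s$ with any valid upper bound on the VC-dimension, even the exact value, leaves a sample size of at least
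$$\frac{2\sqrt s}{(hk)^{460}\,\varepsilon^2}.$$
The same limit applies to the dimension in the deviation bound for true frequent patterns [1, Theorem 4]. Such a dataset also has at least $2^{\sqrt s/(hk)^{460}}$ different support sets. This is the quantity $|V_{\mathcal D}|$ in Massart's bound [1, Theorem 6], so the logarithmic term of that bound is subject to the same limit.

Deleting some items from all the transactions cannot increase the VC-dimension. When the ground set is large, Theorems 1 and 2 can therefore be applied to any projection onto a few items that meets their assumptions, using the parameters of the projection.

## 5. Limits of the Lower Bounds

In this section, we show that the s-bound can be polynomially loose under the assumptions of Theorem 2, and exponentially loose if repeats are unrestricted.

**Theorem 3.** *For all large powers of two $n$, there are datasets of $n$ binary words, with s-bound $n$, of each of the following kinds:*

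1. *$k$-dense and $k$-repeat-free for $k=5\log_2n$, with VC-dimension $O(n^{2/3})$;*
2. *$3$-dense, with VC-dimension at most $2\log_2n+1$.*

**Proof.** For part 1, let $x_j$ be an independent uniform binary word of length $n+j$, for $1\le j\le n$. There are at most $2n^2$ blocks. Two blocks at different positions, even overlapping ones, are equal with probability $2^{-k}$. A block is constant with probability $2^{1-k}$. Hence the dataset is $k$-dense and $k$-repeat-free with probability $1-o(1)$, and its s-bound is then $n$.

Only words of length at most $2n$ can be contained in a transaction. Fix such a word $p$, of length $q$. Greedy matching shows that $\Pr(p\sqsubseteq x_j)=\Pr(\mathrm{Bin}(n+j,1/2)\ge q)$. Call $j$ *exceptional* if exactly one of the statements $p\sqsubseteq x_j$ and $n+j\ge2q$ holds.

Put $w=n^{2/3}$. At most $2w+1$ indices satisfy $|n+j-2q|\le w$. By the Azuma–Hoeffding inequality, every other index is exceptional with probability at most $\exp(-n^{1/3}/4)$, independently of the rest. The probability that at least $\lceil8w\rceil$ of these are exceptional is at most
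$$\big(ne^{-n^{1/3}/4}\big)^{\lceil8w\rceil}=e^{-(2-o(1))n}.$$
There are fewer than $2^{2n+1}$ choices of $p$. So, with probability $1-o(1)$, each has at most $10w+2$ exceptional indices.

Order a shattered set of size $d$ by length, and take a pattern contained in exactly its first, third, fifth, and subsequent odd members. The condition $n+j\ge2q$ is monotone in $j$. Each of the $\lfloor d/2\rfloor$ disjoint consecutive pairs therefore includes an exceptional index, which gives $d=O(n^{2/3})$.

For part 2, take the $n$ words $(01)^ny$, where $y$ is a concatenation of $\log_2n$ pieces from $\{01,10\}$. They have no three equal consecutive items, so the dataset is $3$-dense. Match a pattern greedily against the common prefix $(01)^n$. The pattern is contained in $(01)^ny$ exactly when its unmatched remainder is contained in $y$. A member of a shattered set of size $d$ thus needs $2^{d-1}$ different remainders contained in its $y$. Since $y$ has at most $n^2$ subsequences, $d\le2\log_2n+1$. □

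Repeat-freeness alone is also insufficient on large ground sets. Transactions in which no item is ever reused have VC-dimension $1$, whatever their s-bound.

## 6. Discussion

We asked how far the s-bound can be improved on an individual dataset. On every $k$-dense, $k$-repeat-free dataset over $h$ items, it cannot be lowered below $\sqrt s$ by more than a factor polynomial in $hk$. A polynomially large VC-dimension therefore follows from two conditions that can be checked by scanning the blocks.

We have not determined the best exponent in Theorem 2, which lies between $1/2$ and $2/3$. The powers of $hk$ were not optimized, and they make the bounds trivial at the scale of current benchmark datasets. Finally, our results concern the VC-dimension and the number of support sets. They do not give a lower bound on the Rademacher complexity itself, which also depends on the multiplicities of the transactions and which methods such as that of Reference [4] estimate directly.

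## Appendix A. Missing Proofs

**Proof of Lemma 2.** Conditioning on the first word gives
$$H(a)=1+\frac1Q\sum_{v\in\Omega}H(\varphi_v(a))$$
for $a\le z$. The same identity holds by definition for $a>z$. The maps $\varphi_v$ are non-decreasing, so driving two chains by the same words shows that $H$ is non-increasing. The $Q$ drops are thus non-negative and sum to $Q$, which proves part 1.

The empty word gives the upper bound in part 2. For the lower bound, the difference equals $1$ when $a\ge z$. Let $a<z$, and put $b=\min(a+W+1,z+1)$. Then
$$H(a)-H(a+1)=\frac1Q\sum_{v\in\Omega}\big[H(\varphi_v(a))-H(\varphi_v(a+1))\big]\ge\frac{H(a+1)-H(b)}Q.$$
Here all the terms are non-negative, and we kept only the $W$ shifts, whose terms telescope. By (2), $H(a+1)\ge1+H(b)$, which proves part 2.

For part 3, inequality (2) shows that the chain visits $[b-W,b-1]$. At its first such visit, one of the shifts takes it to $b$. □

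**Proof of Lemma 3.** We first show that a sequence of itemsets is determined by the words of the form $c^ie^j$ that it contains. Let $y\ne y'$. If some item $c$ occurs a different number of times in the two sequences, a power of $c$ separates them.

Otherwise, neither sequence is a prefix of the other. Let $P\ne P'$ be their itemsets at the first position where they differ. By symmetry, assume that there is an item $e\in P\setminus P'$, and pick any $c\in P'$. Let $i-1$ be the number of occurrences of $c$ before this position. Let $j$ be the number of occurrences of $e$ from this position on, which is the same in both sequences. Then $c^ie^j\sqsubseteq y'$. In $y$, at most $j-1$ occurrences of $e$ come strictly after the $i$-th $c$, so $c^ie^j\not\sqsubseteq y$.

We now claim that two words of $\Omega$ lead to the same state in one of $x,x'$ and to different states in the other, starting from $a$ and $a'$. Let $z'$ be the number of anchors of $x'$. If $a'+W>z'+1$, the shifts by $W-1$ and by $W$ have this property. So assume that $a'+W\le z'+1$. If some $v\in\Omega$ advances $a$ by $j$ and advances $a'$ by a different amount, then $v$ and the shift by $j$ have the property.

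It remains to exclude the case in which every word of $\Omega$ advances $a$ and $a'$ equally. For $0\le\alpha<L$ and $i,j\le L$,
$$c^ie^j\sqsubseteq x(a+\alpha,a+\alpha+2)\iff\varphi_{0^\alpha c^ie^j}(a)\le a+\alpha+2,$$
and the same equivalence holds for $x'$ and $a'$. By density, these parts have fewer than $2k\le L$ itemsets, so they contain no such word with an exponent above $L$. The first part of the proof then gives
$$x(a+\alpha,a+\alpha+2)=x'(a'+\alpha,a'+\alpha+2)\qquad\text{for }0\le\alpha<L.$$
Each of these parts contains exactly one anchor. Hence the $L$ itemsets after $a$ equal the $L$ itemsets after $a'$. They include a unique block, which contradicts $(x',a')\ne(x,a)$ and proves the claim.

By Lemma 2(2), the two words in the claim give values of $H_x(\varphi_v(a))-H_{x'}(\varphi_v(a'))$ that differ by at least $1/Q$. One of these values is at distance at least $1/(2Q)$ from any given real number. □

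**Proof of Lemma 6.** The event $E_x(t,u)$ is empty unless $t,u\le\ell$. Put $T=t+u$, and consider the martingale $Z_j=H(F_j)+j$, which starts at $H(0)$.

Suppose that $T>H(0)+2Q^2\sqrt\ell$. By (3), the event implies $p_\emptyset\sqsubseteq x$. Hence $F_{T-1}\le z$ and $Z_{T-1}>T-1$.

Suppose instead that $T<H(0)-2Q^2\sqrt\ell$. The event implies $p_{\{t\}}\not\sqsubseteq x$. So the chain ends above $z$ when it is driven by $v_1,\dots,v_t$, the empty word, and $v_{t+1},\dots,v_T$. A uniform word of $\Omega$ is empty with probability $1/Q$, so this has probability at most $Q\Pr(Z_{T+1}\le T+1)$.

In both cases, $Z$ must move by at least $Q^2\sqrt\ell$ in a given direction in at most $3\ell$ steps. By the Azuma–Hoeffding inequality, the sum in the statement is at most $\ell^2Qe^{-Q^2/6}$. This is at most $\ell^{-2}$, because $\ell\le2^Q$ and $Q\ge4624$. □
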